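\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}

\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wind}{\mbox{\sc Wind}}
\newcommand{\Run}{\mbox{\sc Run}}

\title{\LARGE\bf The Worst-Case Kinetic 2-Energy of\\ Inertial Hegselmann-Krause Systems\\ Is Quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chazelle and Wang showed that an $n$-agent {\em inertial Hegselmann-Krause (HK) system} with inertias at most $\lambda_0$ has kinetic 2-energy at most $\lambda_0n^2/4$. We prove that this is optimal up to an absolute constant factor, even on the line and with the agents moving one at a time in a suitably chosen order. We also show that the exponent 2 cannot be lowered in dimension two or higher: with suitable time-varying inertias, fourteen agents in the plane have infinite kinetic $s$-energy for every $0<s<2$.
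\end{abstract}

\section{Introduction}

In the Hegselmann-Krause model of opinion dynamics~\cite{HK}, $n$ agents in ${\mathbb R}^d$ repeatedly average the positions of those lying at distance at most one from them. Much of the theory rests on a single potential function, $\sum_{i,j}\min\{\|x_i-x_j\|_2^2,1\}$, which never exceeds $n^2$ and pays for the squared length of every step~\cite{RMF}. It underlies bounds on the convergence time of the original model~\cite{Martinsson} and of its asynchronous version~\cite{Berenbrink,EtesamiBasar}. Chazelle and Wang~\cite{CW} extended the argument to {\em inertial} systems, whose agents may slow down or stop at will, and deduced that {\em HK} systems with closed-minded agents converge.

There is reason to suspect their estimate of being wasteful. The potential can drop by order $n^2$ only if the agents gather in large crowds. But an agent with $D$ neighbors that moves alone by $\Delta$ lowers the potential by at least $D\|\Delta\|_2^2$ (see~\cite[Lemma~3]{Berenbrink}), so inside such a crowd the estimate gives away a factor of order $n$. One might guess that the squared step lengths add up to only $O(n)$. We show that they can add up to order $n^2$. The potential released by a crowd can be handed down a chain of ever smaller groups, and a constant fraction of it delivered to one agent with a bounded number of neighbors.

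We know of no earlier superlinear lower bound for this sum. The known lower bounds for {\em HK} systems concern time. Wedin and Hegarty~\cite{WH} obtained a freezing time of $\Omega(n^2)$ on the line, and Ye and Goel~\cite{YG} recently raised it to the optimal $\Omega(n^3)$; both constructions work by making the agents move slowly. The tightness examples of~\cite{Berenbrink,Martinsson} likewise show how {\em little} the potential can drop in one step. Perpetual oscillation is possible with unequal confidence radii~\cite{ET}, or with stubborn agents and a non-Euclidean norm~\cite{PZ}, but the energy bound does not apply to those models.

\subsection{Quadratic energy on the line}

We use the definitions of~\cite{CW}. Agent $i$ sits at $x_i(t)\in{\mathbb R}^d$ at time $t$, and its set of {\em neighbors} is $N_i=\{j:\|x_i(t)-x_j(t)\|_2\le1\}$, which contains $i$. An inertial {\em HK} system evolves by
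\begin{equation}\label{rule}
x_i(t+1)=x_i(t)+\frac{\lambda_i(t)}{|N_i|}\sum_{j\in N_i}\bigl(x_j(t)-x_i(t)\bigr),
\end{equation}
where the {\em inertias} $\lambda_i(t)\in[0,1]$ are arbitrary. We call the sum in~(\ref{rule}) the {\em force} on agent $i$. An agent whose inertia is always zero is {\em closed-minded}. The {\em kinetic $s$-energy}, a notion due to Chazelle~\cite{Chazelle}, is
$$K(s)=\sum_{t\ge0}\,\sum_{i=1}^n\|x_i(t+1)-x_i(t)\|_2^s .$$
Theorem~1.1 of~\cite{CW} states that, in any dimension, if no inertia exceeds $\lambda_0$, then
\begin{equation}\label{upper}
K(2)\le\lambda_0n^2/4 .
\end{equation}
Isolated pairs of agents achieve $\Omega(\lambda_0n)$. Our main result closes the gap.

\begin{theorem}\label{line}
There is an absolute constant $c>0$ such that, for any $n\ge2$ and $0<\lambda_0\le1$, some $n$-agent inertial HK system on the line has the following properties. At each time, at most one agent has inertia $\lambda_0$ and all the others have inertia $0$. One fixed agent makes at least $cn^2/\lambda_0$ steps of length at least $c\lambda_0$. In particular, $K(2)\ge c^3\lambda_0n^2$.
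\end{theorem}

For $\lambda_0=1$, this is the asynchronous {\em HK} model with the order of activation chosen by an adversary: one agent at a time jumps to the mass center of its neighbors. The theorem says that a single agent can then make $\Omega(n^2)$ jumps of constant length. By~(\ref{upper}), the entire population can make only $O(n^2)$. The lower bound holds on an open set of initial conditions (see the end of \S\ref{count}), so it does not come from a degeneracy. Our constant $c$ is very small, and we have not tried to optimize it.

\subsection{Infinite energy in the plane}

Chazelle and Wang point out that a finite 2-energy does not by itself keep an agent from covering an infinite distance, and they prove convergence with closed-minded agents by a separate argument. A bound on $K(1)$ would make that argument unnecessary. For inertial systems in the plane, no such bound exists, for $K(1)$ or for any other exponent below 2.

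\begin{theorem}\label{plane}
Let $0<\lambda_0\le1$, and let $\rho_1\ge\rho_2\ge\cdots>0$ satisfy $\sum_k\rho_k^2<\infty$ and $\rho_{k+1}/\rho_k\to1$. There exist an integer $k_0$ and a $14$-agent inertial HK system in the plane, with inertias in $[0,\lambda_0]$, in which one fixed agent moves by exactly $\lambda_0\rho_k/2$ at time $2(k-k_0)$, for every $k\ge k_0$. With $\rho_k=1/(\sqrt k\,\log(k+1))$, the system has $K(s)=\infty$ for all $0<s<2$.
\end{theorem}

No step is longer than $\lambda_0$, so~(\ref{upper}) gives $K(s)\le\lambda_0^{s-1}n^2/4$ for $s\ge2$. The two theorems therefore determine the worst case for every exponent once $d\ge2$.

\begin{corollary}
The supremum of $K(s)$ over the $n$-agent inertial HK systems in ${\mathbb R}^d$ with inertias at most $\lambda_0\in(0,1]$ is $\Theta(\lambda_0^{s-1}n^2)$ if $s\ge2$, $d\ge1$ and $n\ge2$, with constants depending only on $s$. It is infinite if $0<s<2$, $d\ge2$ and $n\ge14$.
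\end{corollary}

Both constructions change the inertias over time, and the second uses positive inertias that tend to zero. They do not settle the order of $K(2)$ in the original {\em HK} model, with or without closed-minded agents. They do show that a subquadratic bound for those models must use more than is true of inertial systems in general. We also do not determine the worst case for $d=1$ and $s<2$.

\section{A Gear Train on the Line}

Here we prove Theorem~\ref{line}. The system is a row of {\em stages}, spaced about one unit apart, whose sizes grow from a constant to order $n$. Each stage has two groups of mobile agents, confined to two short intervals. We arrange closed-minded agents so that the force on a mobile agent is nearly a constant plus the total displacement of its mobile neighbors. The two groups of a stage take turns creeping in opposite directions. Their total displacement thus oscillates many times during a single stroke, and each oscillation drives the preceding stage through a full stroke and back. The gear ratios multiply to $\Omega(n^2)$.

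The nested schedule is in the spirit of the Klee-Minty cube~\cite{KM}. Balancing a distant pull by a heavy cluster at a small offset is a device we take from the dumbbell configuration of~\cite{WH}.

\subsection{The layout}

Fix an integer $J\ge3$ and put $L=J+3$. The stages are numbered $1,\ldots,L$. Stage $L$ never moves, stage $J$ is the {\em relay}, and the others are {\em regular}. Stage $j$ has a scale $\delta_j$ and a center $c_j$, given by
$$
\delta_j=\begin{cases}10^{-j-3}&(j\le J)\\ 10^{-(j-J)-3}&(j>J),\end{cases}
\qquad c_1=0,\qquad
c_{j+1}=\begin{cases}c_j+1&(j\ne J)\\ c_J+1-4\delta_{J+1}&(j=J).\end{cases}
$$
The scale shrinks from each regular stage to the next. The purpose of the relay is to restore a constant scale for the last three stages, which supply the energy.

Let $h_{-1}=h_0$ be a large enough power of ten, independent of $J$. For $1\le j\le L$, put $h_j=r_jh_{j-1}$, where
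$$r_j=10^{j+1}\ \ (j\le J-2),\qquad r_{J-1}\in\{10^2,10^3,\ldots,10^J\},\qquad r_j=100\ \ (j\ge J).$$
The agents of stage $j<L$ will have about $h_j$ neighbors, and the freedom in $r_{J-1}$ will serve to match $n$. In all cases,
\begin{equation}\label{ratio}
100\le r_j\le\frac1{100\,\delta_j}.
\end{equation}
Stage $j$ consists of two groups $A_j$ and $B_j$ of $m_j=\delta_jh_{j-2}$ {\em mobile} agents each. Their respective {\em windows} are
$$[c_j-3\delta_j,\,c_j-\delta_j]\qquad\text{and}\qquad[c_j+\delta_j,\,c_j+3\delta_j].$$
Finally, we define the {\em amplitudes} $\sigma_1,\ldots,\sigma_{L+2}$ by
$$\sigma_j=10^{j+1}(j!)^2\ \ (j\le J),\qquad\sigma_L=10^{-11}h_{J-1},$$
and $\sigma_j=10\,\sigma_{j-1}$ for $j\in\{J+1,J+2,L+1,L+2\}$.

\begin{lemma}\label{numbers}
If the absolute constant $h_0$ is large enough, then $m_j\delta_j\ge10\,\sigma_{j+2}$ for $1\le j\le L$. Furthermore, $\sigma_1=100$, $\sigma_{j+1}\ge10\,\sigma_j$ for $1\le j\le L+1$, and $\sum_j\sigma_j/\sigma_{j+1}<1$.
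\end{lemma}

\proof
For $j\le J$, we have $m_j\delta_j\ge h_0\,10^{(j-2)(j+1)/2-2j-6}$ and $\sigma_{j+2}\le10^{j+3}((j+2)!)^2=e^{O(j\log(j+1))}$, so one choice of $h_0$ works for all $j$ and $J$. For $j>J$, we have $m_j\delta_j=10^{-8}h_{J-1}=10\,\sigma_{L+2}\ge10\,\sigma_{j+2}$. Next,
$$\sigma_L\ge10^{-9}h_{J-2}\ge m_J\delta_J\ge10\,\sigma_{L-1}.$$
Hence $\sigma_j/\sigma_{j+1}$ is at most $1/10$ for the five indices $j\ge J$. For $j<J$, it equals $1/(10(j+1)^2)$.
\proofend

In particular, $m_j$ is a power of ten exceeding 1, hence an integer. The {\em displacement} of a mobile agent is its position minus the midpoint of its window. Let $a_j$ and $b_j$ be the sums of the displacements over $A_j$ and $B_j$, with $b_0=0$, and put
$$u_j=a_j+b_j,\qquad\beta_j=\sigma_{j+1}-12,\qquad p_j=\beta_j+b_{j-1}+u_j .$$
A configuration is {\em proper} if every mobile agent lies in its window and $a_J=0$. The next lemma, proved in the Appendix, contains all the geometry we need.

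\begin{lemma}\label{flat}
Closed-minded agents can be added, bringing the total number of agents to at most $2h_{L-1}$, so that the following holds in every proper configuration, for $1\le j<L$. Each agent of stage $j$ has between $h_j$ and $2h_j$ neighbors. The force on an agent of $B_j$ is within $1/2$ of $p_j+u_{j+1}$. If $j\ne J$, the force on an agent of $A_j$ is within $1/2$ of $p_j$.
\end{lemma}

We call $p_j$ and $p_j+u_{j+1}$ the {\em nominal forces} on $A_j$ and $B_j$. To {\em push} a group to the right is to give inertia $\lambda_0$ to one of its leftmost agents for one step, and inertia $0$ to everyone else. A push to the left uses a rightmost agent. We never push $A_J$ or stage $L$. A push at stage $j$ is {\em legal} if, just before it, the configuration is proper and:
\begin{itemize}
\item the nominal force on the group points in the direction of the push and has absolute value between $1$ and $2\sigma_{j+1}$;
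\item the total displacement of the group has absolute value at most $2\sigma_{j+2}$.
\end{itemize}

\begin{lemma}\label{push}
A legal push at stage $j$ moves the chosen agent in the intended direction, by a distance between $\lambda_0/(4h_j)$ and $\lambda_0\delta_j/2$. The configuration remains proper.
\end{lemma}

\proof
By Lemma~\ref{flat}, the force has the intended sign and absolute value between $1/2$ and $3\sigma_{j+1}$. By Lemma~\ref{numbers}, $3\sigma_{j+1}/h_j\le\delta_j/2$. The bounds on the distance now follow from~(\ref{rule}). Suppose that the push is to the right, the other case being symmetric. The displacement of the chosen agent is at most the average over its group, hence at most $2\sigma_{j+2}/m_j\le\delta_j/5$. After the push it is still less than $\delta_j$.
\proofend

\subsection{The schedule}

For $1\le j<L$ we define two procedures, $\Wind(j)$ and $\Run(j)$, which move only agents of stages $1,\ldots,j$. For $j=0$ they do nothing. If stage $j$ is regular, its gear ratio is
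$$k_j=\Bigl\lfloor\frac{\sigma_{j+2}-2\sigma_{j+1}-16}{\sigma_j+6}\Bigr\rfloor\ge1,$$
and the procedures are as follows.

\medskip
\noindent$\Wind(j)$:
\begin{enumerate}
\item While $b_j<0$: if $p_j>-2$, push $A_j$ left; otherwise push $B_j$ right.
\item Push $B_j$ right until $p_j\ge1$.
\end{enumerate}
\noindent$\Run(j)$:
\begin{enumerate}
\item Repeat $k_j$ times:
\begin{enumerate}
\item push $A_j$ right until $u_j\ge4$, then call $\Wind(j-1)$;
\item push $B_j$ left until $u_j\le-\sigma_j$, then call $\Run(j-1)$.
\end{enumerate}
\item Push $B_j$ left until $p_j\le-2$.
\end{enumerate}
The relay has gear ratio $k_J=1$ and merely passes the calls along:

\medskip
\noindent$\Wind(J)$: push $B_J$ right until $u_J\ge4$, then call $\Wind(J-1)$.

\smallskip
\noindent$\Run(J)$: push $B_J$ left until $u_J\le-\sigma_J$, then call $\Run(J-1)$.

\medskip
Each stage alternates between two states. Put $q_j=\sigma_{j+2}-\sigma_{j+1}-14$ for $0\le j<L$. By convention, stage $0$ is always both wound and spent.
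\begin{itemize}
\item A regular stage $j$ is {\em wound} if stage $j-1$ is spent, $0\le b_j\le6$, and $1\le p_j<2$. It is {\em spent} if stage $j-1$ is spent, $-q_j\le b_j\le0$, and $-3<p_j\le-2$.
\item The relay is {\em wound} if stage $J-1$ is wound and $4\le b_J<5$. It is {\em spent} if stage $J-1$ is spent and $-\sigma_J-1<b_J\le-\sigma_J$.
\end{itemize}
If stage $j-1$ is in either state, then $-q_{j-1}\le b_{j-1}\le6$. Since $\beta_j=\sigma_{j+1}-12=q_{j-1}+\sigma_j+2$, we then have
\begin{equation}\label{pressure}
u_j+\sigma_j+2\ \le\ p_j\ \le\ u_j+\sigma_{j+1}-6 .
\end{equation}
In particular,
\begin{equation}\label{band}
-\sigma_j-1<u_j<5\quad\Longrightarrow\quad1<p_j<\sigma_{j+1}-1 .
\end{equation}

\begin{lemma}\label{works}
Let $0\le j<L$, and start from a proper configuration.
\begin{enumerate}
\item[(i)] If stage $j$ is spent and $4\le u_{j+1}<5$, then $\Wind(j)$ ends after finitely many pushes, all legal, and leaves stage $j$ wound.
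\item[(ii)] If stage $j$ is wound and $-\sigma_{j+1}-1<u_{j+1}\le-\sigma_{j+1}$, then $\Run(j)$ ends after finitely many pushes, all legal, and leaves stage $j$ spent.
\end{enumerate}
\end{lemma}

\proof
We use induction on $j$, the case $j=0$ being trivial. Neither procedure changes $u_{j+1}$. By Lemma~\ref{push}, as long as its pushes are legal, an instruction ``push until'' terminates and overshoots its target by less than~1.

Suppose that $j=J$. In both procedures, $u_J=b_J$ stays in $(-\sigma_J-1,5)$, so~(\ref{band}) applies to every push of $B_J$. The nominal force $p_J+u_{J+1}$ lies in $(5,\sigma_{J+1}+4)$ in case~(i) and in $(-\sigma_{J+1},-1)$ in case~(ii). The pushes are therefore legal. They bring $u_J$ into the range required by the recursive call, and the induction hypothesis completes this case.

Now let stage $j$ be regular. We will see that $-q_j\le b_j\le6$ and $-3<p_j<\sigma_{j+1}$ before every push at stage $j$, and that stage $j-1$ is then wound or spent. This implies that $|b_j|\le\sigma_{j+2}$ and
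$$|a_j|=|p_j-\beta_j-b_{j-1}-b_j|\le3\sigma_{j+1}+\sigma_{j+2}\le2\sigma_{j+2},$$
so legality comes down to checking the nominal forces.

(i) Step~1 maintains $-3<p_j<-1$: a push lowers $p_j$ by less than 1 when $p_j>-2$, and raises it by less than 1 otherwise. The nominal forces on $A_j$ and $B_j$ thus lie in $(-3,-1)$ and $(1,4)$, and the pushes are legal. Only finitely many pushes of $B_j$ can occur while $b_j<0$, and only finitely many pushes of $A_j$ can occur in a row. So step~1 ends, with $0\le b_j<1$. In step~2 the nominal force on $B_j$ lies in $(1,6)$. This step raises $p_j$ and $b_j$ by the same amount, which is less than 5. It ends with $1\le p_j<2$ and $0\le b_j<6$. Stage $j-1$ has not moved, so stage $j$ is wound.

(ii) We claim that, before and after each pass through the loop,
\begin{equation}\label{invariant}
\text{stage $j-1$ is spent},\qquad u_j\le-\sigma_j,\qquad p_j\ge1 .
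\end{equation}
This holds at the outset, because $p_j<2$ and~(\ref{pressure}) give $u_j<-\sigma_j$. During the pushes of~(a), $p_j$ increases and $u_j$ stays below 5. By~(\ref{pressure}), the nominal force on $A_j$ lies in $[1,\sigma_{j+1}-1)$. The pushes are legal and end with $4\le u_j<5$, so $\Wind(j-1)$ leaves stage $j-1$ wound. During the pushes of~(b), relation~(\ref{band}) applies, and the nominal force on $B_j$ lies in $(-\sigma_{j+1},-1)$. These pushes are legal too. They lower $b_j$ by an amount between $\sigma_j+4$ and $\sigma_j+6$, and end with $-\sigma_j-1<u_j\le-\sigma_j$. Hence $\Run(j-1)$ leaves stage $j-1$ spent, and~(\ref{band}) restores~(\ref{invariant}).

In step~2, $p_j$ falls from a value below $\sigma_{j+1}-1$ to one in $(-3,-2]$. The nominal force on $B_j$ lies in $(-\sigma_{j+1}-3,-1)$, so the pushes are legal. Over the whole procedure, $b_j$ starts in $[0,6]$ and decreases monotonically, by more than 6 and by at most
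$$k_j(\sigma_j+6)+\sigma_{j+1}+2\le q_j .$$
Stage $j$ is therefore spent.
\proofend

\subsection{Counting the steps}\label{count}

We choose the initial displacements for $j=1,\ldots,L$ in turn. For a regular $j<L-1$, take $b_j=0$ and pick $a_j$ so that $p_j=-2$. For $j=L-1$, take $b_j=0$ and pick $a_j$ so that $p_j=1$. For $j\in\{J,L\}$, take $a_j=0$ and $b_j=-\sigma_j$. Each of these totals has absolute value at most $2\sigma_{j+2}$. By Lemma~\ref{numbers}, dividing it equally among the agents of its group gives a proper configuration. Stages $1,\ldots,L-2$ are spent, stage $L-1$ is wound, and $u_L=-\sigma_L$. We execute $\Run(L-1)$, as Lemma~\ref{works} permits, and set all inertias to zero afterwards.

Since $\Run(j)$ calls $\Run(j-1)$ exactly $k_j$ times, the loop of stage~1 is traversed $M=k_1\cdots k_{L-1}$ times. For a regular stage,
$$k_j\ge\frac{\sigma_{j+2}-3\sigma_{j+1}}{\sigma_j+6}\ge\frac{\sigma_{j+2}}{\sigma_j}\Bigl(1-\frac{3\sigma_{j+1}}{\sigma_{j+2}}\Bigr)\Bigl(1-\frac6{\sigma_j}\Bigr),$$
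while $k_J=\sigma_{J+2}/(100\,\sigma_J)$. By Lemma~\ref{numbers}, the terms subtracted from 1 are at most $0.3$ each, and their sum over all $j$ is less than 4. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$ and telescoping, we find
\begin{equation}\label{product}
M\ \ge\ \frac{e^{-8}}{100}\cdot\frac{\sigma_L\,\sigma_{L+1}}{\sigma_1\sigma_2}\ =\ \Omega(h_{J-1}^2).
\end{equation}

The system has at most $2h_{L-1}=2\cdot10^6\,h_{J-1}$ agents. As $J$ and $r_{J-1}$ vary, $h_{J-1}$ runs through an unbounded increasing sequence whose consecutive terms differ by a factor of at most 100. For every $n$ above an absolute constant $n_0$, we can therefore arrange that $n/100\le2h_{L-1}\le n$. We reach exactly $n$ agents by adding distant closed-minded ones. By~(\ref{product}), $M=\Omega(n^2)$.

Each pass through the loop of stage~1 lowers $b_1$ by more than 1 in part~(b). By Lemma~\ref{push}, this takes at least $1/\lambda_0$ pushes, each of length at least $\lambda_0/(4h_1)$. Some agent of $B_1$ thus makes at least $M/(m_1\lambda_0)$ such steps. Both $h_1=100\,h_0$ and $m_1=10^{-4}h_0$ are absolute constants, which settles the case $n>n_0$.

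For $2\le n\le n_0$, place two agents at distance 1 from each other and far from the rest, and activate one of them repeatedly. Its first $\lceil1/\lambda_0\rceil$ steps have length at least $\lambda_0/4$, which suffices if $c$ is small enough. Theorem~\ref{line} follows.
\proofend

\noindent{\em Remark:} The schedule is finite. If we multiply all initial positions by $1-\eta$, for a small enough $\eta>0$, the neighbor sets are unchanged at all times and no two agents are ever at distance exactly 1. By continuity, every nearby initial configuration produces the same neighbor sets under the same schedule, and nearly the same steps. With $c$ halved, Theorem~\ref{line} thus holds on an open set of initial conditions.

\section{A Lever in the Plane}

We turn to Theorem~\ref{plane}. Two unit disks whose centers are $2-\Theta(\rho^2)$ apart meet in a lens of length $\Theta(\rho)$. By moving only $O(\rho^2)$, two agents at the centers can therefore catch and release a third one, and make it oscillate with amplitude of order $\rho$. This is the toggle joint of classical mechanics. The two agents must themselves move back and forth, which they do by zigzagging as they drift upward. The drift is summable, while the oscillations need not be.

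\subsection{The fourteen agents}

The configuration is symmetric about the vertical axis at all times. Each agent stays close to a {\em base point}. Two agents, the {\em runner} and the {\em tether}, move on the axis and have the origin as their base point. The right half-plane holds six more, and the left half-plane holds their mirror images:
\begin{center}
\begin{tabular}{lcl}
role & number & base point\\ \hline
{\em jaw} & 1 & $(1,\,0)$\\
{\em leaders} (always together) & 2 & $(1.8,\,0.6)$\\
closed-minded & 1 & $P=(0.8,\,0.8)$\\
closed-minded & 2 & $Q=(2.4,\,1.05)$
\end{tabular}
\end{center}
Write $e=(0.8,0.6)$ for the unit vector from the base point of the jaw to that of the leaders. The base point of the jaw is at distance exactly 1 from the origin and from that of the leaders. The pairs (jaw, $P$) and (leaders, $Q$) are at distances $\sqrt{0.68}$ and $0.75$. Up to symmetry, every other pair of distinct base points is at distance at least $\sqrt{1.04}$. Hence, if all agents are within a small absolute constant $\eps$ of their base points, the only neighbor relations in doubt are those of a jaw with the runner, the tether, and its own leaders.

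We say that the system is in {\em state $k$} if, for some height $v$:
\begin{itemize}
\item the right jaw is at $z=\bigl(\sqrt{1-9\rho_k^2},\,v\bigr)$;
\item its leaders are at a point $\ell$ with $\|\ell-z\|_2=1$;
\item the runner is at $(0,v-2\rho_k)$ and the tether is at $(0,v-4\rho_k)$.
\end{itemize}
In this state the jaws are neighbors of the runner and of their leaders, but not of the tether. We start in state $k_0$, with $v=0$ and $\ell=z+e$.

\subsection{One round}

We go from state $k$ to state $k+1$ in two time steps. Assume for now that all the points involved lie within $\eps$ of their base points. The constants in the $O$-notation are absolute.

\paragraph{First step.} The runner has four neighbors: itself, the tether and the jaws. The force on it is $(0,2\rho_k)$. We give it inertia $\lambda_0$, so it rises by exactly $\lambda_0\rho_k/2$. The tether stays put. Up to errors of $O(\eps)$, the forces on the right jaw and on each of its leaders are, respectively,
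$$(-1,0)+(-0.2,\,0.8)+2e=(0.4,\,2)\qquad\text{and}\qquad-e+2\cdot\tfrac34\,e=\tfrac12\,e .$$
We move the jaw along its force to the point $z'$ of abscissa 1. Let $z''$ be the point of abscissa $\sqrt{1-9\rho_{k+1}^2}$ on the segment from $z'$ to $P$; it will be the next position of the jaw.

The segments $zz'$ and $z'z''$ have positive length $O(\rho_k^2)$. Their directions are within $O(\eps)$ of those of $(0.4,2)$ and $(-0.2,0.8)$. Both of these vectors point upward and have a positive inner product with $e$. For $\eps$ small enough, it follows that $z''$ has height $v+\eta_k$ with $0<\eta_k=O(\rho_k^2)$, and that the distance to any point within $\eps$ of the leaders' base point decreases strictly along both segments. In particular,
$$1-O(\rho_k^2)\le\|\ell-z''\|_2<1 .$$
Moving the leaders along their force increases their distance to $z''$ at a rate of at least $1/2$ per unit length. We can thus move them by $O(\rho_k^2)$ to a point $\ell'$ with $\|\ell'-z''\|_2=1$. By the same monotonicity, $\|\ell'-z'\|_2>1$.

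\paragraph{Second step.} The jaws now have abscissas $\pm1$ and are higher than the runner and the tether, so they are neighbors of neither. They have also lost their leaders. Apart from itself, the right jaw has only the agent at $P$ as a neighbor, and we move it to $z''$. The leaders stay put.

The runner and the tether form an isolated pair at distance at least $2\rho_k$. Each can therefore move toward the other by any distance up to $\lambda_0\rho_k$. We move the runner down and the tether up by, respectively,
$$\tfrac12\lambda_0\rho_k-\eta_k-2(\rho_k-\rho_{k+1})\qquad\text{and}\qquad\eta_k+4(\rho_k-\rho_{k+1}).$$
Since $\eta_k$ and $\rho_k-\rho_{k+1}$ are nonnegative and $o(\rho_k)$, both distances lie in $[0,\lambda_0\rho_k]$ if $k_0$ is large enough. The system is now in state $k+1$, at height $v+\eta_k$.

\medskip
It remains to check the inertias of the jaws and leaders, and our standing assumption. These agents move by $O(\rho_k^2)$, under forces bounded away from zero and with at most five neighbors. Their inertias are thus $O(\rho_k^2)$, which is less than $\lambda_0$ for $k_0$ large. By induction on $k$, every point used in round $k$ lies within $O(\rho_{k_0}+\sum_{i\ge k_0}\rho_i^2)$ of its base point, and this is less than $\eps/2$ for $k_0$ large. The rounds therefore go on forever.

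The sequence $\rho_k=1/(\sqrt k\,\log(k+1))$ satisfies the hypotheses of the theorem, and $\sum_k\rho_k^s=\infty$ for $0<s<2$. Theorem~\ref{plane} follows.
\proofend

\noindent{\em Remark:} Every agent in this example converges. The runner approaches its limit along a path of infinite length.

\begin{thebibliography}{99}

\bibitem{Berenbrink} Berenbrink, P., Hoefer, M., Kaaser, D., Lenzner, P., Rau, M., Schmand, D. {\em Asynchronous opinion dynamics in social networks}, Distributed Computing 37 (2024), 207--224. Lemma numbering as in arXiv:2201.12923.

\bibitem{Chazelle} Chazelle, B. {\em The total $s$-energy of a multiagent system}, SIAM J. Control Optim. 49 (2011), 1680--1706.

\bibitem{CW} Chazelle, B., Wang, C. {\em Inertial Hegselmann-Krause systems}, arXiv:1502.03332 (2015).

\bibitem{EtesamiBasar} Etesami, S.R., Ba\c{s}ar, T. {\em Game-theoretic analysis of the Hegselmann-Krause model for opinion dynamics in finite dimensions}, IEEE Trans. Automatic Control 60 (2015), 1886--1897.

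\bibitem{ET} Etesami, S.R., Touri, B. {\em Heterogeneous Hegselmann-Krause dynamics need not converge}, arXiv:2610.20783 (2026).

\bibitem{HK} Hegselmann, R., Krause, U. {\em Opinion dynamics and bounded confidence: models, analysis, and simulation}, J. Artificial Societies and Social Simulation 5, 3 (2002).

\bibitem{KM} Klee, V., Minty, G.J. {\em How good is the simplex algorithm?}, in Inequalities III, Academic Press (1972), 159--175.

\bibitem{Martinsson} Martinsson, A. {\em An improved energy argument for the Hegselmann-Krause model}, arXiv:1501.02183 (2015).

\bibitem{PZ} Proskurnikov, A.V., Zabarianska, I. {\em Cycles of arbitrary period in multidimensional heterogeneous Hegselmann-Krause dynamics}, arXiv:2611.21656 (2026).

\bibitem{RMF} Roozbehani, M., Megretski, A., Frazzoli, E. {\em Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms}, Proc. 47th IEEE Conference on Decision and Control (2008).

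\bibitem{WH} Wedin, E., Hegarty, P. {\em A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics}, Discrete Comput. Geom. 53 (2015), 478--486.

\bibitem{YG} Ye, Q., Goel, A. {\em A Hegselmann-Krause chain with cubic freezing time}, arXiv:2612.23998 (2026).

\end{thebibliography}

\section*{Appendix}

We prove Lemma~\ref{flat}, after recording two facts about who sees whom. A point {\em sees} an agent if their distance is at most 1. Let $W_j$ be the union of the two windows of stage $j$, and let $S_j=[c_j-3\delta_j,c_j+3\delta_j]$ be its convex hull.

\paragraph{Fact A.} {\em Let $1\le j<L$.
\begin{enumerate}
\item[(i)] If $j\ne J$, then $S_{j+1}-1=[c_j-0.3\,\delta_j,\,c_j+0.3\,\delta_j]$. The interval $S_{J+1}-1$ lies strictly to the left of $c_J-30\,\delta_J$.
\item[(ii)] Every point of $W_j+1$ is at distance between $3\delta_{j+1}$ and $30\,\delta_{j+1}$ from $c_{j+1}$.
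\end{enumerate}}

\proof
For $j\ne J$, both claims follow from $c_{j+1}=c_j+1$ and $\delta_{j+1}=\delta_j/10$. For $j=J$, the right end of $S_{J+1}-1$ is $c_J-\delta_{J+1}$, and $W_J+1$ lies within $3\delta_J$ of $c_{J+1}+4\delta_{J+1}$. Since $J\ge3$, we have $\delta_{J+1}\ge100\,\delta_J$, which gives both claims.
\proofend

Part~(i) determines the neighbor relations among the mobile agents in any proper configuration. Agents of the same stage are neighbors. All of $B_j$ is seen from all of $S_{j+1}$. No agent of $A_j$ is seen from any point of $S_{j+1}$, unless $j=J$, in which case all of them are seen from all of $S_{J+1}$. Stages whose indices differ by two or more do not see each other.

The closed-minded agents form {\em posts} $P_0,\ldots,P_{L-1}$ and {\em combs} $C_1,\ldots,C_{L-1}$. The post $P_j$ consists of $h_j$ agents at a single point, and $P_0$ is at $-0.9$. For $j\ge1$ we will ensure that
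\begin{equation}\label{where}
P_j\subset[c_j+40\,\delta_j,\,c_j+0.1],\qquad C_j\subset W_j+1,\qquad|C_j|\le h_j/10 .
\end{equation}

\paragraph{Fact B.} {\em Suppose that the posts and combs present satisfy~(\ref{where}), and let $1\le j<L$. The posts $P_{j-1}$ and $P_j$ are seen from all of $S_j$. No post or comb of index greater than $j$ is seen from any point of $S_j$. Each closed-minded agent outside $C_j$ is seen either from all of $S_j$ or from none of it.}

\medskip
\proof
An agent seen from only part of $S_j$ must lie in $S_j-1$ or $S_j+1$. The post $P_{j+1}$ is strictly to the right of $S_j+1$, by Fact~A(ii). The post $P_{j-1}$ lies strictly between $S_j-1$ and $S_j$, by Fact~A(i), or by inspection if $j=1$. The comb $C_{j-2}$ avoids $S_j-1$, by Fact~A(ii) for the index $j-2$ and Fact~A(i) for the index $j-1$. Both $P_j$ and $C_{j-1}$ lie within $0.1$ of $c_j$. All other posts and combs are farther than $1.5$ from $c_j$.
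\proofend

\paragraph{Proof of Lemma~\ref{flat}.}
Put every mobile agent at the midpoint of its window, and define
$$f(x)=\sum_{y\,:\,|y-x|\le1}(y-x),$$
where $y$ runs over the positions of all the agents placed so far, with multiplicity. For $j=1,\ldots,L-1$ in turn, we add $P_j$ and $C_j$, subject to~(\ref{where}), so that
\begin{equation}\label{level}
|f(x)-\beta_j|\le1/2\qquad(x\in W_j).
\end{equation}
By Fact~B, later additions do not disturb~(\ref{level}).

\medskip
\noindent{\em The post.} Consider the closed-minded agents already placed, other than those of $P_{j-1}$, together with the mobile agents of stages $1,\ldots,j+1$. By~(\ref{ratio}) and~(\ref{where}), their number is at most
\begin{equation}\label{rest}
\frac{h_{j-1}}{10}+1.1\sum_{i=0}^{j-2}h_i+2h_{j-1}\sum_{i=1}^L\delta_i\ \le\ \frac{h_{j-1}}5 .
\end{equation}
Let $x_0$ be the left end of $S_j$. The post $P_{j-1}$ lies to the left of $x_0$, at a distance between $0.8$ and 1. Hence $-1.2\,h_{j-1}\le f(x_0)\le-0.6\,h_{j-1}$. By Lemma~\ref{numbers}, $0<\beta_j\le h_{j-1}/10$, so the deficit $\Phi=\beta_j-f(x_0)$ lies between $0.6\,h_{j-1}$ and $1.3\,h_{j-1}$. We place $P_j$ at $x_0+\Phi/h_j$. By~(\ref{ratio}), $60\,\delta_j\le\Phi/h_j\le0.013$, in keeping with~(\ref{where}). We now have $f(x_0)=\beta_j$.

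\medskip
\noindent{\em The comb.} Sweep a point $x$ across $S_j$ from left to right. By Facts~A and~B, it never loses sight of an agent. The function $f$ is thus right-continuous and piecewise affine. Its slope is minus the number of agents seen, and it jumps up by 1 for each agent that comes into sight. Whenever $x\in W_j$ and $f(x)\le\beta_j-1/2$, we add agents to $C_j$ at the point $x+1$, one at a time, until $f(x)>\beta_j-1/2$. This leaves $f(x)\le\beta_j+1/2$ and does not change $f$ to the left of $x$.

Suppose that we have just added the $T$-th agent of $C_j$. By~(\ref{rest}), the slope of $f$ has so far been at least $-(1.1\,h_j+T)$. Therefore
$$\tfrac12\ \ge\ f(x)-f(x_0)\ \ge\ T-6\,\delta_j(1.1\,h_j+T),$$
which forces $T\le h_j/10$. The sweep thus ends, and~(\ref{where}) holds.

The only other agents that can come into sight are the $2m_{j+1}$ agents of stage $j+1$. By Fact~A(i), this happens only if $j\ne J$, and then in the gap between the two windows. The gap has length $2\delta_j$ and the slope is at most $-h_j$. Across the gap, $f$ thus loses at least $2\delta_jh_j$ and regains at most $2m_{j+1}=2\delta_{j+1}h_{j-1}\le2\delta_jh_j$; if $j=J$, it regains nothing. The sweep therefore enters the second window with $f\le\beta_j+1/2$, and~(\ref{level}) holds on both windows.

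\medskip
\noindent{\em The forces.} By~(\ref{where}) and~(\ref{rest}), the posts and combs of index at most $j$ and the stages $1,\ldots,j+1$ contain at most $2h_j$ agents. For $j=L-1$, this bounds the whole population. In a proper configuration, these agents include all the neighbors of any agent of stage $j$, and the $h_j$ agents of $P_j$ are among those neighbors.

Finally, consider an agent of stage $j$ at the point $x$ in a proper configuration. The point $x$ sees the same agents as it would if all mobile agents were at their midpoints. The force on the agent is therefore $f(x)$ plus the total displacement of the mobile agents seen from $x$, itself included. Since $a_J=0$, this total is $b_{j-1}+u_j$ for an agent of $A_j$ with $j\ne J$, and $b_{j-1}+u_j+u_{j+1}$ for an agent of $B_j$. The lemma now follows from~(\ref{level}).
\proofend

\end{document}
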